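\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1}}

\title{Optimal Privacy from Uniform Stability for Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy costs accuracy, and a stable learning algorithm should pay less of this cost. Watson, Rozemberczki and Sarkar showed that, for strongly convex losses, a $\beta$-uniformly stable empirical risk minimizer can be made private with error $O(\sqrt\beta)$. We determine, up to absolute constants, what uniform stability guarantees under pure differential privacy. Suppose a convex loss in $d$ dimensions has a $\beta$-uniformly stable algorithm with optimization error $\alpha$ on $n$ points, and let $K=\min\{n,d/\eps\}$. Then $\eps$-differential privacy is possible with excess empirical risk $O(\alpha+\beta K^2/n)$, and with excess population risk $O(\alpha+\beta+\beta K^2/n)$. Every term is necessary.

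The bounds involve no strong convexity, Lipschitz constant, diameter or logarithmic factor, and stability is needed only in expectation over the randomness of the algorithm. For mechanisms that see only the trained model, the optimal excess empirical risk is $\Theta(\beta K)$. The results are information-theoretic.
\end{abstract}

\section{Introduction}

A model trained on personal records can reveal those records. Differential privacy~\cite{DMNS} limits this leakage by randomizing the model, and a basic question is how much accuracy must be given up in return. For convex empirical risk minimization (ERM), the answer is usually stated in terms of a Lipschitz constant $L$ and a strong convexity constant $\lambda$~\cite{CMS,BST,GTU}.

Uniform stability~\cite{BE} measures the influence of one record directly, as the largest change $\beta$ that it can cause in the loss. Watson, Rozemberczki and Sarkar~\cite{WRS} proposed using $\beta$ to calibrate privacy. Their main result (Theorem~7 there) bounds the sensitivity of a stable, strongly convex ERM by $\sqrt{2\beta/\lambda}$. For Lipschitz losses they deduce that output perturbation raises the empirical risk by at most $(Ld/\eps)\sqrt{2\beta/\lambda}$ (Lemma~11 there). They leave losses without strong convexity to future work, and their analysis excludes algorithms that are stable only in expectation.

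In this paper we show that stability and convexity alone suffice, and we find the optimal bounds. Table~\ref{tab} summarizes them for exact ERM. Under the hypotheses of~\cite{WRS} one may always take $\beta\le 2L^2/(\lambda n)$. Our empirical bound is then smaller than theirs by a factor $\Omega(n^{3/2}/K)$, which is always $\Omega(\sqrt n)$. Compared with the best rates we know for Lipschitz, strongly convex losses, we replace $L^2/(\lambda n)$ by the actual stability, which can be smaller by a factor of order $n$ in simple examples. We also remove the remaining logarithm.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Via stability~\cite{WRS} & Via $L$ and $\lambda$~\cite{CMS,BST,GTU} & This paper (tight)\\
\midrule
Sensitivity & $\sqrt{\beta/\lambda}$ & $L/(\lambda n)$ & $\sqrt{\beta/(\lambda n)}$\\[3pt]
Added loss at a test point & $\frac{Ld}{\eps}\sqrt{\beta/\lambda}$ & $\frac{L^2d}{\lambda n\eps}$ & $\frac{\beta d}{\eps}$\\[5pt]
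Excess empirical risk & $\frac{Ld}{\eps}\sqrt{\beta/\lambda}$ & $\widetilde O\big(\frac{L^2d^2}{\lambda n^2\eps^2}\big)$ & $\frac{\beta d^2}{n\eps^2}$\\[5pt]
Excess population risk & -- & $\frac{L^2}{\lambda n}+\frac{L^2d^2\log n}{\lambda n^2\eps^2}$ & $\beta+\frac{\beta d^2}{n\eps^2}$\\
\bottomrule
\end{tabular}
\caption{Bounds for exact ERM with $d/\eps\le n$, omitting constants. Our last three bounds need neither Lipschitz continuity nor strong convexity.}
\label{tab}
\end{table}

Our mechanism releases an average of models trained on nearby datasets. Convexity makes it possible to do this at a typical distance of $O(d/\eps)$ records, and stability makes the cost in training loss quadratic in that distance. The population bound needs a further argument, because a model chosen in this way may overfit. We correct it with a Gibbs sampler, and show that the mere existence of a stable algorithm forces this sampler to generalize.

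\section{Preliminaries}

Models lie in a compact convex set $W\subset\R^d$ and records lie in an arbitrary set $\Z$. Throughout, $\ell(\cdot,z)$ is convex and continuous for each $z\in\Z$. The empirical risk of $S\in\Z^n$ is $F_S(w)=\frac1n\sum_{z\in S}\ell(w,z)$. The population risk is $F_\D(w)=\E_{z\sim\D}\,\ell(w,z)$, with minimum $F_\D^*$. In statements about $\D$ we assume that $\ell$ is bounded and that the functions of the data we use are measurable, as they are when $\Z$ is countable. Neither the bound on $\ell$ nor the diameter of $W$ enters our general bounds. Densities on a convex set refer to Lebesgue measure on its affine hull.

We write $H(S,T)$ for Hamming distance, and call $S,S'$ neighbours if $H(S,S')\le1$. We always take
\[
0<\eps\le1,\qquad K=\min\{n,d/\eps\}.
\]

\begin{definition}[\bf Differential Privacy~\cite{DMNS}]
A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(S)\in O]\le e^\eps\Pr[M(S')\in O]+\delta$ for all neighbours $S,S'$ and events $O$. It is $\eps$-DP if this holds with $\delta=0$.
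\end{definition}

For a possibly randomized algorithm $A:\Z^n\to W$, put
\[
a_S=\E\,A(S),\qquad b_S(z)=\E\,\ell(A(S),z),\qquad \widehat B_S=\E\,F_S(A(S)),
\]
with expectations over the randomness of $A$. Jensen's inequality gives $\ell(a_S,z)\le b_S(z)$. If $A$ is deterministic we write $w_S=A(S)$.

\begin{definition}[\bf Uniform Stability~\cite{BE,HRS} and Accuracy]
The algorithm $A$ is $\beta$-stable if $|b_S(z)-b_{S'}(z)|\le\beta$ for all neighbours $S,S'$ and all $z\in\Z$. It is $\alpha$-accurate if $\widehat B_S\le\min_W F_S+\alpha$ for all $S$. An exact ERM is a deterministic $0$-accurate algorithm.
\end{definition}

In~\cite{WRS} the stability inequality is required only for $z\in S$. For $n\ge2$ this implies our definition with $3\beta$: overwrite a common position of $S$ and $S'$ with $z$, and pass through the two resulting datasets.

\subsection{Related Work}

\myparagraph{Uniform Stability.} Stability was developed as a tool for generalization~\cite{BE,SSSS}. Hardt, Recht and Singer~\cite{HRS} proved that stochastic gradient descent (SGD) is stable in the expected sense used here.

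\myparagraph{Private ERM.} Output perturbation for ERM is due to~\cite{CMS}. Bassily, Smith and Thakurta~\cite{BST} obtained nearly optimal rates for Lipschitz, strongly convex losses by localizing and then applying the exponential mechanism~\cite{MT}. Algorithm~\ref{alg:pop} follows this two-stage pattern. The population bound in Table~\ref{tab} is due to Ganesh, Thakurta and Upadhyay~\cite{GTU}, improving~\cite{ALD}. Lowy~\cite{Lowy} replaces the Lipschitz assumption by moment bounds on the gradients. We make no assumption on gradients.

\myparagraph{Stability and Privacy.} Privacy implies stability for bounded losses~\cite{WLF}. In the other direction, stability of the \emph{parameters} permits additive noise~\cite{Wu,CLB}, and~\cite{WRS} reduces stability of the loss to that case. The closest general method to ours is the inverse sensitivity mechanism~\cite{AD}, which underlies the reductions from robustness to privacy~\cite{AUZ,HKMN}. Its general pure-DP guarantee has radius of order $(d/\eps)\log(R/\rho)$ for range $R$ and resolution $\rho$, and a modulus of continuity is then needed to bound the loss. We avoid both by taking a convex envelope of the squared score. Convex relaxations of scores are used for computational purposes in~\cite{HKM,HKMN}. Our volume estimate adapts the standard scaling argument for convex scores~\cite{KV,HT,BST}.

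\section{Privacy via Stability}

We begin in the setting of~\cite{WRS}. The classical argument that adds two optimality inequalities~\cite{BE,SSSS} already gains a factor $\sqrt n$ in the sensitivity. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:sens}
If every $F_S$ is $\lambda$-strongly convex and the exact ERM is $\beta$-stable, then $\|w_S-w_{S'}\|_2\le\sqrt{2\beta/(\lambda n)}$ for all neighbours $S,S'$. This cannot be improved by more than a factor $\sqrt2$.
\end{theorem}

Noise calibrated to this bound still gives a guarantee that depends on $L$ and $\lambda$. To remove them we work only with losses. The next lemma takes the place of both assumptions.

\begin{lemma}\label{lem:growth}
Let $A$ be $\beta$-stable and $\alpha$-accurate. For all $S,T\in\Z^n$,
\begin{equation}\label{eq:quad}
\E\,F_S(A(T))\le \widehat B_S+\alpha+\frac{2\beta}{n}H(S,T)^2 .
\end{equation}
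For all $w\in W$, $z\in\Z$ and integers $1\le j\le n$,
\begin{equation}\label{eq:below}
b_S(z)-\ell(w,z)\le\frac{2n\alpha}{j}+2j\beta+\frac{n-j}{j}\big(F_S(w)-\widehat B_S\big).
\end{equation}
\end{lemma}

Let $Q$ be the convex hull of $\{a_T:T\in\Z^n\}$. This set does not depend on the input. For $w\in Q$ define
\begin{equation}\label{eq:score}
q_S(w)=\inf\Big\{\big(\E_{T\sim\pi}H(S,T)^2\big)^{1/2}\;:\;\E_{T\sim\pi}\,a_T=w\Big\},
\end{equation}
where $\pi$ ranges over finitely supported distributions on $\Z^n$.

\begin{algorithm}[h]
\caption{Private averaging over nearby datasets}\label{alg:avg}
\begin{algorithmic}[1]
\STATE Input: $S\in\Z^n$, algorithm $A$, privacy level $\eps$.
\STATE Return $u\in Q$ with density proportional to $\exp(-\eps q_S(u)/2)$.
\end{algorithmic}
\end{algorithm}

The score $q_S$ has sensitivity one, which gives privacy. Its square is convex, which gives accuracy through the following estimate.

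\begin{lemma}\label{lem:score}
Let $Q\subset\R^d$ be bounded and convex. Suppose $q:Q\to[0,\infty)$ vanishes somewhere and $q^2$ is convex. If $u$ has density proportional to $e^{-\eps q/2}$, then
\[
\E\,q(u)\le\frac{4d}{\eps},\qquad \E\,q(u)^2\le\frac{48d^2}{\eps^2},\qquad \E\Big(q(u)-\frac{12d}{\eps}\Big)_+\le\frac1{2\eps}.
\]
\end{lemma}

\begin{theorem}[\bf Empirical risk]\label{thm:emp}
Algorithm~\ref{alg:avg} is $\eps$-DP for every $A$. If $A$ is $\beta$-stable, then for every $S$ its output satisfies
\[
\E\sup_{z\in\Z}\big[\ell(u,z)-b_S(z)\big]\le4\beta K.
\]
If $A$ is also $\alpha$-accurate, then
\[
\E\,F_S(u)-\min_W F_S\le2\alpha+\frac{96\beta K^2}{n}.
\]
\end{theorem}

For exact ERM, the last left-hand side is the privacy error studied in~\cite{WRS}. Algorithm~\ref{alg:avg} does not need to know $\alpha$, $\beta$ or the loss, but it refers to the behaviour of $A$ on all datasets. When $\beta$ is known, one run of a deterministic $A$ is enough. Put
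\[
R_S(w)=\max\Big\{0,\ \sup_{z\in\Z}\,[\ell(w,z)-\ell(w_S,z)]\Big\}.
\]
By stability, the convex set $W_0=\{w\in W:R_S(w)<\infty\}$ does not depend on $S$. It equals $W$ for bounded or Lipschitz losses.

\begin{theorem}[\bf One run of the solver]\label{thm:one}
Let $A$ be deterministic and $\beta$-stable, with $\beta>0$.
\begin{enumerate}
\item[(a)] Sampling $u\in W_0$ with density proportional to $\exp(-\eps R_S(u)/(2\beta))$ is $\eps$-DP, and $\E R_S(u)\le4\beta d/\eps$.
\item[(b)] Suppose $A$ is an exact ERM, and let
\[
p_S(w)=\max\Big\{R_S(w)/\beta,\ \sqrt{n\,(F_S(w)-F_S(w_S))/\beta}\Big\}.
\]
Sampling $u\in W_0$ with density proportional to $\exp(-\eps p_S(u)/4)$ is $\eps$-DP, and $\E F_S(u)-F_S(w_S)\le192\,\beta d^2/(n\eps^2)$.
\end{enumerate}
\end{theorem}

Part (a) is a direct use of the exponential mechanism with a maximum of convex functions, much as in~\cite{HT,HTP}. It depends on $S$ only through $w_S$, so it is a form of output perturbation. When $d/\eps>n$, returning $w_{S_0}$ for a fixed $S_0$ adds at most $n\beta$ to any loss. Thus output perturbation achieves $O(\beta K)$ in all cases.

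\section{The Optimal Stability-Privacy Trade-off}

We now turn to population risk, and then show that all the bounds are tight.

\subsection{Population Error via Stability}

The generalization guarantee that privacy provides is of order $\eps$ times the range of the loss. For Algorithm~\ref{alg:avg} the relevant range is about $\beta d/\eps$, so that argument leaves an error of $\beta d$. Algorithm~\ref{alg:pop} reduces it to $\beta$ with a second stage on fresh data.

\begin{algorithm}[h]
\caption{Private learning via stability (for $d/\eps<n$, $\beta>0$ and $\alpha\le n\beta$)}\label{alg:pop}
\begin{algorithmic}[1]
\STATE Input: $S\in\Z^n$, further records $z_1,\dots,z_n$, algorithm $A$, and $\alpha,\beta,\eps$.
\STATE Set $k=\max\{12d/\eps,\sqrt{n\alpha/\beta}\}$, $r=9\beta k$ and $\eta=\eps/(4r)$.
\STATE Obtain $u$ by running Algorithm~\ref{alg:avg} on $S$.
\STATE Set $C=\{w\in W:\ell(w,z)\le\ell(u,z)+r\text{ for all }z\}$ and $f(w,z)=\max\{\ell(w,z)-\ell(u,z),-r\}$.
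\STATE Let $N$ be the largest power of two with $2N\le n$. Draw $\tau$ uniformly from $\{N,\dots,2N-1\}$.
\STATE Return $w\in C$ with density proportional to $\exp\big(-\eta\sum_{i\le\tau}f(w,z_i)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\bf Population risk]\label{thm:pop}
Suppose there is a $\beta$-stable, $\alpha$-accurate algorithm on $n$ records. Then there is an $\eps$-DP mechanism on $2n$ records whose output $w$, on independent samples from any $\D$, satisfies
\[
\E\,F_\D(w)-F_\D^*\le c_0\Big(\alpha+\beta+\frac{\beta K^2}{n}\Big)
\]
for an absolute constant $c_0$.
\end{theorem}

The non-private guarantee for $A$ is $\alpha+\beta$, so privacy costs only a constant factor once $n\ge d^2/\eps^2$. For even $n$, a total of $n$ records suffices: apply the theorem to $T\mapsto A(T,T)$, which is $2\beta$-stable and $\alpha$-accurate on $n/2$ records.

The proof rests on the next lemma. It says that a Gibbs sampler has a fast rate provided its \emph{training} loss is not too small. It assumes no curvature or variance condition.

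\begin{lemma}\label{lem:gibbs}
Let $C\subset\R^d$ be compact and convex. Let $f:C\times\Z\to\R$ be convex and continuous in its first argument, with values in an interval of length $1/\eta$. Let $z_1,\dots,z_n\sim\D$ be independent, with $n\ge2$, and let $w_t$ have density proportional to $\exp(-\eta\sum_{i\le t}f(w,z_i))$ on $C$. Put $\bar f=\E_z f(\cdot,z)$ and $f^*=\min_C\bar f$. Suppose that for some $\Gamma\ge0$,
\[
\E\,f(w_t,z_t)\ge f^*-\Gamma/t\qquad(1\le t\le n).
\]
Then, with $\tau$ as in Algorithm~\ref{alg:pop},
\[
\E\,\bar f(w_\tau)-f^*\le\frac{104\,d/\eta+72\,\Gamma}{n}.
\]
\end{lemma}

A stable algorithm supplies this hypothesis. It nearly minimizes the training loss and it generalizes, so no other method can have a much smaller expected training loss. The proof of the lemma uses the mix loss of exponential weights~\cite{dR} and the device of shrinking towards a comparator~\cite{BK}.

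\subsection{Matching Lower Bounds}

The lower bounds use the standard packing argument~\cite{HT,BST}. Mechanisms take values in $W$, and $c>0$ is an absolute constant.

\begin{theorem}\label{thm:lower}
For all $n,d\ge1$ and $\beta,\lambda>0$ there is a Lipschitz, $\lambda$-strongly convex loss on a ball in $\R^d$ whose exact ERM is $\beta$-stable, and for which every $\eps$-DP mechanism $M$ satisfies the following.
\begin{enumerate}
\item[(a)] For some $S\in\Z^n$ and $z\in\Z$,
\[
\E\,\ell(M(S),z)-\ell(w_S,z)\ge c\beta K,\qquad \E F_S(M(S))-F_S(w_S)\ge c\beta K^2/n.
\]
\item[(b)] If the law of $M(S)$ depends only on $w_S$, then its expected excess empirical risk is at least $c\beta K$ on some dataset.
\item[(c)] If $M$ takes $2n$ records, then its expected excess population risk is at least $c(\beta+\beta K^2/n)$ for some $\D$.
\end{enumerate}
Also, for each $\alpha>0$ there is a convex loss with a $0$-stable, $\alpha$-accurate algorithm for which every $\eps$-DP mechanism has worst-case excess risk at least $\alpha/2$, both empirical (on $n$ records) and population (on $2n$ records).
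\end{theorem}

Thus, over all convex problems that have a $\beta$-stable, $\alpha$-accurate algorithm, the optimal excess risks are
\[
\Theta\big(\alpha+\beta K^2/n\big)\ \text{ (empirical)},\qquad \Theta\big(\alpha+\beta+\beta K^2/n\big)\ \text{ (population)}.
\]
Part (b) shows that output perturbation, with any noise and any post-processing, loses a factor of order $n/K$. For general stable algorithms, the bound on the loss at a test point remains optimal under approximate privacy.

\begin{theorem}\label{thm:approx}
Let $\eps+\delta\le1/2$ and $n\ge d/(\eps+\delta)$. There are a convex loss and a deterministic $\beta$-stable algorithm such that every $(\eps,\delta)$-DP mechanism $M$ has $\E\,\ell(M(S),z)-\ell(w_S,z)\ge\beta d/(16(\eps+\delta))$ for some $S$ and $z$.
\end{theorem}

\begin{remark}
Convexity cannot be dropped. Take the loss of Theorem~\ref{thm:lower} in dimension $n$ and compose it with a continuous surjection from $[0,1]$ onto the ball. This gives a continuous one-dimensional problem with a $\beta$-stable exact ERM and private excess risk $\Omega(\beta n)$.
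\end{remark}

\section{Applications}

\myparagraph{Strongly Convex Losses.} For $L$-Lipschitz, $\lambda$-strongly convex losses, the exact ERM is $2L^2/(\lambda n)$-stable; see~\eqref{eq:two} and the line after it. This holds in any norm.

\begin{corollary}
For losses that are $L$-Lipschitz and $\lambda$-strongly convex in some norm on $\R^d$, $\eps$-DP is possible with excess empirical risk $O\big(\frac{L^2d^2}{\lambda n^2\eps^2}\big)$, and with excess population risk $O\big(\frac{L^2}{\lambda n}+\frac{L^2d^2}{\lambda n^2\eps^2}\big)$.
\end{corollary}

The true stability can be much smaller. Take $z\in\{0,1\}$, $W=[\frac1{n+2},\frac{n+1}{n+2}]$ and the smoothed log loss
\[
\ell(w,z)=-z\log w-(1-z)\log(1-w)-\tfrac1n\log(w(1-w)).
\]
The ERM is $(1+\sum_i z_i)/(n+2)$, which is $2$-stable. However $L\ge n$ and $\lambda\le12$, so $L^2/(\lambda n)\ge n/12$.

\myparagraph{Stochastic Gradient Descent.} Consider convex, $L$-Lipschitz, $\gamma$-smooth losses and a set $W$ of diameter $R$. Averaged projected SGD with $T$ uniformly sampled steps of size $\sigma\le2/\gamma$ has $\beta\le2L^2\sigma T/n$~\cite{HRS}, and the standard convergence bound gives $\alpha\le R^2/(2\sigma T)+\sigma L^2/2$. This stability bound holds in expectation, so~\cite{WRS} does not apply to it, while Theorems~\ref{thm:emp} and~\ref{thm:pop} do. Taking $\sigma T=(R/L)/(n^{-1/2}+K/n)$ with $T$ large recovers the optimal population rate $O(LR(n^{-1/2}+K/n))$ of~\cite{GTU}.

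\myparagraph{Elastic Net.} A data-independent convex regularizer cancels in the proof of~\eqref{eq:quad}. The empirical bound of Theorem~\ref{thm:emp} therefore holds for a regularized objective with $\beta$ the stability of the data term alone. For an $L$-Lipschitz convex data term and penalty $\lambda_2\|w\|_2^2+\lambda_1\|w\|_1$, we have $\beta\le L^2/(\lambda_2n)$. The excess objective is at most $96L^2K^2/(\lambda_2n^2)$.

\section{Conclusion}

For convex losses, stability, accuracy and dimension determine the worst-case cost of pure differential privacy up to constants. Two questions remain open. First, we prove no running-time bound, and even Theorem~\ref{thm:one} requires a maximization over possible records. Second, we do not know whether $(\eps,\delta)$-DP allows $d^2$ to be replaced by $d$ in the risk bounds under stability alone.

\section*{Broader Impact}

This work is theoretical and reports no experiments. Algorithms~\ref{alg:avg} and~\ref{alg:pop} remain private if the assumed stability bound is wrong. The mechanisms of Theorem~\ref{thm:one} need a valid bound. All the guarantees assume exact sampling, so an implementation would have to account for its sampling error.

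\begin{thebibliography}{99}\small
\bibitem{AD} H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem{ALD} H. Asi, D. Levy and J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS, 2021.
\bibitem{AUZ} H. Asi, J. Ullman and L. Zakynthinou. From robustness to privacy and back. ICML, 2023.
\bibitem{BST} R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{BK} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. Machine Learning 35, 1999.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. JMLR 2, 2002.
\bibitem{CLB} A. Chakraborty, Y. Luo and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.
\bibitem{CMS} K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. JMLR 12, 2011.
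\bibitem{dR} S. de Rooij, T. van Erven, P. Gr\"unwald and W. Koolen. Follow the leader if you can, hedge if you must. JMLR 15, 2014.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{GTU} A. Ganesh, A. Thakurta and J. Upadhyay. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585.
\bibitem{HTP} S. Han, U. Topcu and G. Pappas. Differentially private convex optimization with piecewise affine objectives. arXiv:1403.6135, 2014.
\bibitem{HRS} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
\bibitem{HT} M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem{HKM} S. Hopkins, G. Kamath and M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC, 2022.
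\bibitem{HKMN} S. Hopkins, G. Kamath, M. Majid and S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
\bibitem{KV} A. Kalai and S. Vempala. Simulated annealing for convex optimization. Mathematics of Operations Research 31, 2006.
\bibitem{Lowy} A. Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. JMLR 11, 2010.
\bibitem{WLF} Y.-X. Wang, J. Lei and S. Fienberg. Learning with differential privacy: Stability, learnability and the sufficiency and necessity of ERM principle. JMLR 17, 2016.
\bibitem{WRS} L. Watson, B. Rozemberczki and R. Sarkar. Stability enhanced privacy and applications in private stochastic gradient descent. arXiv:2006.14360, 2020.
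\bibitem{Wu} X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha and J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. SIGMOD, 2017.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use the privacy guarantee of the exponential mechanism~\cite{MT}: if $|g_S(w)-g_{S'}(w)|\le\eps/2$ for all neighbours and all $w$ in a fixed set, then sampling from that set with density proportional to $e^{-g_S}$ is $\eps$-DP.

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Let $S'$ replace $z\in S$ by $z'$. Strong convexity and optimality give
\begin{align}
\lambda\|w_S-w_{S'}\|^2&\le[F_S(w_{S'})-F_S(w_S)]+[F_{S'}(w_S)-F_{S'}(w_{S'})]\notag\\
&=\tfrac1n[\ell(w_{S'},z)-\ell(w_S,z)]+\tfrac1n[\ell(w_S,z')-\ell(w_{S'},z')].\label{eq:two}
\end{align}
This is at most $2\beta/n$. For an $L$-Lipschitz loss it is also at most $2L\|w_S-w_{S'}\|/n$, which gives the classical stability bound $2L^2/(\lambda n)$.

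For sharpness take $W=\Z=[-1,1]$ and $\ell(w,z)=\frac\lambda2(w-z)^2$. The sensitivity is $2/n$. The loss is $2\lambda$-Lipschitz, so $\beta=4\lambda/n$ is valid, and the bound equals $2\sqrt2/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $h=H(S,T)$ and $g=b_T-b_S$. Stability gives $|g|\le h\beta$ everywhere. The average of $g$ over $T$ is $\widehat B_T-\E F_T(A(S))\le\alpha$. Its average over $S$ differs from this by at most $(h/n)\cdot2h\beta$. This proves~\eqref{eq:quad}.

Now form $T$ by overwriting a uniformly random set of $j$ positions of $S$ with $z$. For each such $T$, apply~\eqref{eq:quad} with $S$ and $T$ exchanged, and then accuracy:
\[
\E\,F_T(A(S))\le\widehat B_T+\alpha+2\beta j^2/n\le F_T(w)+2\alpha+2\beta j^2/n.
\]
Averaging over the positions gives
\[
\Big(1-\frac jn\Big)\big(\widehat B_S-F_S(w)\big)+\frac jn\big(b_S(z)-\ell(w,z)\big)\le2\alpha+\frac{2\beta j^2}{n},
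\]
which rearranges to~\eqref{eq:below}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $q(v)=0$, $\kappa=\eps/2$ and $V(t)=\operatorname{vol}\{q\le t\}$. For $0<s<t$, convexity of $q^2$ shows that $w\mapsto v+(s/t)^2(w-v)$ maps $\{q\le t\}$ into $\{q\le s\}$. Hence $V(t)/t^{2d}$ is nonincreasing.

Let $Y=q(u)+X$, where $X$ is an independent exponential variable of rate $\kappa$. The density of $Y$ at $t$ is proportional to
\[
\int_{\{q\le t\}}e^{-\kappa q(w)}e^{-\kappa(t-q(w))}\,dw=V(t)e^{-\kappa t}.
\]
Its ratio to $t^{2d}e^{-\kappa t}$ is nonincreasing. So $\kappa Y$ is stochastically dominated by a Gamma variable $G$ of shape $a=2d+1$ and rate one. Therefore $\E q(u)\le(a-1)/\kappa=4d/\eps$ and $\E q(u)^2\le a(a+1)/\kappa^2\le48d^2/\eps^2$. Finally $6d\ge2a$ and $(G-2a)_+\le(G-a)^2/(4a)$. Since $G$ has mean and variance $a$,
\[
\E(q(u)-12d/\eps)_+\le\kappa^{-1}\E(G-2a)_+\le\frac1{4\kappa}=\frac1{2\eps}.\qedhere
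\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emp}]
For neighbours $S,S'$ we have $|H(S,T)-H(S',T)|\le1$. The feasible distributions in~\eqref{eq:score} do not depend on $S$, so Minkowski's inequality gives $|q_S-q_{S'}|\le1$. This proves privacy.

Mixing distributions shows that $q_S^2$ is convex. Also $q_S(a_S)=0$ and $q_S\le n$. By Lemma~\ref{lem:score}, $\E q_S(u)\le4K$ and $\E q_S(u)^2\le48K^2$.

If $w=\E_\pi a_T$, Jensen's inequality gives $\ell(w,z)\le\E_\pi b_T(z)$ for all $z$. Apply stability, or average over $z\in S$ and apply~\eqref{eq:quad}. Taking the infimum over $\pi$, we obtain for every $S$, $w\in Q$ and $z$,
\begin{equation}\label{eq:bary}
\ell(w,z)\le b_S(z)+\beta q_S(w),\qquad F_S(w)\le\widehat B_S+\alpha+\frac{2\beta}{n}q_S(w)^2.
\end{equation}
The first inequality uses only stability. Both claims follow by taking expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
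The function $R_S/\beta$ is nonnegative and convex, vanishes at $w_S$, and has sensitivity one. Part (a) follows from Lemma~\ref{lem:score}.

For (b), $p_S^2$ is convex and vanishes at $w_S$, so Lemma~\ref{lem:score} applied to $p_S/2$ gives the error bound. For privacy it suffices, by symmetry, to show $p_{S'}(w)\le p+2$, where $p=p_S(w)$ and $S'$ replaces $z$ by $z'$. Clearly $R_{S'}(w)/\beta\le p+1$. Inequality~\eqref{eq:below} with $\alpha=0$ and $j=\min\{n,\lfloor p\rfloor+1\}$ gives $\ell(w_S,z)-\ell(w,z)\le(3p+2)\beta$, because its last term is zero if $j=n$ and at most $\beta p^2/j\le\beta p$ otherwise. Using also~\eqref{eq:quad},
\begin{align*}
n[F_{S'}(w)-F_{S'}(w_{S'})]&=n[F_S(w)-F_S(w_S)]+[\ell(w,z')-\ell(w_S,z')]\\
&\quad+[\ell(w_S,z)-\ell(w,z)]+n[F_{S'}(w_S)-F_{S'}(w_{S'})]\\
&\le\beta\big(p^2+p+(3p+2)+2\big)=\beta(p+2)^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
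Subtract a constant so that $f^*=0$, and choose $v\in C$ with $\bar f(v)=0$. Let $P_t$ be the law of $w_t$ given the data. Define
\[
x_t=\E\,\bar f(w_t)\ge0,\qquad e_t=\E\,f(w_t,z_t),\qquad y_t=-\frac1\eta\,\E\log\int e^{-\eta f(w,z_{t+1})}\,dP_t(w).
\]

\emph{Step 1: test loss in terms of mix loss.} Fix the data and put $\psi(\sigma)=-\log\int e^{-\sigma\eta f(w,z_{t+1})}dP_t(w)$ for $\sigma\in[0,1]$. Then $V(\sigma)=-\psi''(\sigma)$ is the variance of $\eta f(\cdot,z_{t+1})$ under the corresponding tilt of $P_t$. Any two of these tilts have density ratio at most $e<3$, so $V(1-\sigma)\le3V(\sigma)$. Since $\psi(0)=0$, Taylor's formula gives
\[
\psi'(0)-\psi(1)=\int_0^1\sigma V(1-\sigma)\,d\sigma\le3\int_0^1\sigma V(\sigma)\,d\sigma=3\big(\psi(1)-\psi'(1)\big).
\]
The expectations of $\psi'(0),\psi(1),\psi'(1)$ are $\eta x_t,\eta y_t,\eta e_{t+1}$. Hence, for $1\le t<n$,
\begin{equation}\label{eq:mix}
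x_t\le4y_t-3e_{t+1}\le4y_t+\frac{3\Gamma}{t+1}.
\end{equation}

\emph{Step 2: summing the mix losses.} Fix $1\le s<s'\le n$ and let $G(w)=\sum_{i\le s}f(w,z_i)$. Let $P'$ be the image of $P_s$ under $\phi(w)=v+(w-v)/24$. A change of variables and convexity give
\begin{align*}
\mathrm{KL}(P'\|P_s)&=(\dim C)\log24+\eta\int[G(\phi(w))-G(w)]\,dP_s(w)\\
&\le d\log24+\tfrac{23}{24}\,\eta\int[G(v)-G(w)]\,dP_s(w).
\end{align*}
We have $\E G(v)=0$, and $\E G(w_s)=se_s\ge-\Gamma$ by symmetry in $z_1,\dots,z_s$. Thus $\E\,\mathrm{KL}(P'\|P_s)\le d\log24+\eta\Gamma$. Convexity also gives $\E\int\bar f\,dP'\le x_s/24$.

The mix losses telescope: $\sum_{t=s}^{s'-1}\eta y_t=-\E\log\int e^{-g}dP_s$ with $g=\eta\sum_{s<i\le s'}f(\cdot,z_i)$. By Jensen's inequality, $-\log\int e^{-g}dP_s\le\int g\,dP'+\mathrm{KL}(P'\|P_s)$. As $P'$ is independent of the records after time $s$,
\begin{equation}\label{eq:tel}
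\sum_{t=s}^{s'-1}y_t\le\frac{(s'-s)x_s}{24}+\frac{d\log24}{\eta}+\Gamma.
\end{equation}

\emph{Step 3: a recursion over blocks.} Put $X_m=\sum_{t=m}^{2m-1}x_t$. If $4m\le n$, choose $s\in[m,2m)$ with $x_s\le X_m/m$ and take $s'=4m$. Since all $x_t\ge0$, \eqref{eq:mix} and~\eqref{eq:tel} give
\[
X_{2m}\le\sum_{t=s}^{4m-1}x_t\le4\Big(\frac{3X_m}{24}+\frac{d\log24}{\eta}+\Gamma\Big)+3\Gamma\log4\le\frac{X_m}2+\frac{13d}{\eta}+9\Gamma.
\]
Also $X_1=x_1\le1/\eta$. By induction $X_N\le26d/\eta+18\Gamma$. Finally $\E\bar f(w_\tau)=X_N/N$ and $N>n/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Let $B_S=\E_{z\sim\D}\,b_S(z)$. Exchanging a record of $S$ with a fresh one gives the usual bound
\begin{equation}\label{eq:gen}
\E B_S\le\E\widehat B_S+\beta\le F_\D^*+\alpha+\beta.
\end{equation}
If $\beta=0$ or $d/\eps\ge n$, return $a_{S_0}$ for a fixed $S_0$. Its risk is at most $\E B_S+n\beta$, which suffices. Otherwise $n\ge2$. Replace $\beta$ by $\max\{\beta,\alpha/n\}$, which increases $\beta+\beta K^2/n$ by at most $2\alpha$. Now $\alpha\le n\beta$, and we use Algorithm~\ref{alg:pop}.

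\emph{Step 1: privacy.} The dataset $S$ is used only through the $\eps$-DP output $u$. For fixed $u$ and $\tau$, we have $|f|\le r$ on $C$, so changing one $z_i$ changes the exponent by at most $2\eta r=\eps/2$. Each record is used in only one stage, so the algorithm is $\eps$-DP.

\emph{Step 2: the set $C$ contains a good model.} For any $S$ and $u\in Q$, let $s=\max\{q_S(u),k\}$. We claim that
\begin{equation}\label{eq:range}
-\beta s\le b_S(z)-\ell(u,z)\le9\beta s\qquad\text{for all }z.
\end{equation}
The left inequality follows from~\eqref{eq:bary}. If $s\le n$, use~\eqref{eq:below} with $j=\lceil s\rceil\in[s,2s]$, together with~\eqref{eq:bary} and $n\alpha\le\beta s^2$. This gives the upper bound $3n\alpha/j+2j\beta+2\beta s^2/j\le9\beta s$. If $s>n$, take $j=n$ to get $2\alpha+2n\beta\le4\beta s$.

Let $\chi=1-k/s\in[0,1]$ and $v=\chi u+(1-\chi)a_S$. By convexity,
\[
\ell(v,z)-\ell(u,z)\le(k/s)\big(b_S(z)-\ell(u,z)\big).
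\]
The right side lies in $[-r,r]$ by~\eqref{eq:range}. So $v\in C$, and the right side also bounds $f(v,z)$. Define $\xi=F_\D(u)+f^*-F_\D^*$, with $f^*$ as in Lemma~\ref{lem:gibbs}. Since $f(w,z)\ge\ell(w,z)-\ell(u,z)$ and $f^*\le\bar f(v)$,
\begin{equation}\label{eq:xi}
0\le\xi\le(B_S-F_\D^*)+\chi\,(F_\D(u)-B_S).
\end{equation}

\emph{Step 3: bounding $\E\xi$.} We apply the standard argument that privacy implies generalization (see~\cite{WLF}) to
\[
h(S,u,z)=\chi\cdot\big(b_S(z)+\beta s-\ell(u,z)\big),
\]
where $s$ and $\chi$ are functions of $(S,u)$. By~\eqref{eq:range} the bracket lies in $[0,10\beta s]$, so
\[
0\le h\le10\beta\,(q_S(u)-k)_+.
\]
When $S$ is replaced by a neighbour, $s$ moves to some $s'\ge k$ with $|s-s'|\le1$. The bracket changes by at most $2\beta$, and $\chi$ changes by at most $k/(ss')\le1/s$. Hence $h$ changes by at most $12\beta$.

Write $M$ for Algorithm~\ref{alg:avg} and $S=(\zeta_1,\dots,\zeta_n)$. Let $S^i$ be $S$ with $\zeta_i$ replaced by a fresh $\zeta\sim\D$. Exchangeability, the last estimate, and privacy applied to $h\ge0$ give
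\begin{align*}
\E\,h(S,M(S),\zeta_i)=\E\,h(S^i,M(S^i),\zeta)&\le\E\,h(S,M(S^i),\zeta)+12\beta\\
&\le e^\eps\,\E\,h(S,M(S),\zeta)+12\beta.
\end{align*}
By Lemma~\ref{lem:score}, $\E\,h(S,M(S),\zeta)\le5\beta/\eps$. As $e^\eps-1\le2\eps$, we get $\E[h(S,u,\zeta_i)-h(S,u,\zeta)]\le22\beta$. Average over $i$. The terms $\chi\beta s$ cancel, leaving
\[
\E\big[\chi\,(F_\D(u)-B_S)\big]\le\E\big[\chi\,(F_S(u)-\widehat B_S)\big]+22\beta\le\alpha+\frac{96\beta K^2}{n}+22\beta,
\]
where the last step uses~\eqref{eq:bary} and $0\le\chi\le1$. With~\eqref{eq:gen} and~\eqref{eq:xi},
\begin{equation}\label{eq:Exi}
\E\,\xi\le2\alpha+23\beta+96\beta K^2/n.
\end{equation}

\emph{Step 4: the training loss of the sampler.} Condition on $S$ and $u$, and let $w_t$ be as in Lemma~\ref{lem:gibbs}. For $1\le t\le n$, form $T\in\Z^n$ by repeating each $z_i$, $i\le t$, exactly $n_i$ times. Here the $n_i\le\lceil n/t\rceil\le2n/t$ are fixed integers with sum $n$. By symmetry and then accuracy,
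\[
\E\,\ell(w_t,z_t)=\E\,F_T(w_t)\ge\E\,\widehat B_T-\alpha=\sum_{i\le t}\frac{n_i}{n}\,\E\,b_T(z_i)-\alpha.
\]
Replace the $n_i$ copies of $z_i$ by copies of a fresh record. This changes $b_T(z_i)$ by at most $2n\beta/t$ and makes the dataset independent of $z_i$. Therefore $\E\,b_T(z_i)\ge F_\D^*-2n\beta/t$, and
\[
\E\,f(w_t,z_t)\ge F_\D^*-\alpha-\frac{2n\beta}{t}-F_\D(u)=f^*-\xi-\alpha-\frac{2n\beta}{t}.
\]
So Lemma~\ref{lem:gibbs} applies with $\Gamma=n(\xi+\alpha+2\beta)$. Its range condition holds because $2r\eta\le1$.

\emph{Step 5: conclusion.} For $w\in C$ we have $F_\D(w)-F_\D^*\le\xi+\bar f(w)-f^*$. Thus
\[
\E\,F_\D(w_\tau)-F_\D^*\le73\,\E\xi+72(\alpha+2\beta)+\frac{104\,d}{\eta n}.
\]
Here $d/(\eta n)=36\beta kd/(\eps n)\le3\beta k^2/n\le3\alpha+432\beta K^2/n$. Substituting~\eqref{eq:Exi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $W$ be the centred Euclidean ball of radius $r=\sqrt{n\beta/(18\lambda)}$. Let $\Z=W\times\{0,1\}$ and
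\[
\ell(w,(x,\sigma))=\tfrac\lambda2\|w-x\|_2^2+\sigma\lambda r\|w-x\|_2.
\]
The loss is $\lambda$-strongly convex and $3\lambda r$-Lipschitz. By~\eqref{eq:two}, its ERM has stability $18\lambda r^2/n=\beta$.

By comparing volumes, $W$ contains at least $4^d$ points $x_j$ at pairwise distance greater than $r/4$. For $0<p\le1$, the balls $O_j$ with centre $px_j$ and radius $pr/8$ are disjoint. Let $S_0$ consist of copies of $(0,0)$. Then some $j$ has $\Pr[M(S_0)\in O_j]\le4^{-d}$. Put $k=\lfloor K\rfloor$, so that $k\ge K/2$ and $\eps k\le d$.

(a) Take $p=k/n$, and let $S$ replace $k$ records of $S_0$ by $(x_j,0)$. Then $w_S=px_j$, and privacy gives $\Pr[M(S)\in O_j]\le e^{\eps k}4^{-d}\le e/4<0.7$. So $\|M(S)-w_S\|_2\ge pr/8$ with probability at least $0.3$. The excess empirical risk equals $\frac\lambda2\|M(S)-w_S\|_2^2$, so its mean is $\Omega(\lambda p^2r^2)=\Omega(\beta K^2/n)$. At $z=(w_S,1)$ the added loss is at least $\lambda r\|M(S)-w_S\|_2$, so its mean is $\Omega(\lambda pr^2)=\Omega(\beta K)$.

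(b) The dataset of $n$ copies of this $z$ also has minimizer $w_S$, so $M$ has the same law on it as on $S$. Its empirical risk is $\ell(\cdot,z)$, and (a) applies.

(c) Now $S_0$ has $2n$ records. Take $p=k/(4n)$ and the corresponding $j$. Let $\D$ put mass $p$ on $(x_j,0)$ and the rest on $(0,0)$. For $S\sim\D^{2n}$,
\[
\E\,e^{\eps H(S,S_0)}\le(1+2p\eps)^{2n}\le e^{\eps k}.
\]
So again $\Pr[M(S)\in O_j]<0.7$. The excess population risk is $\frac\lambda2\|M(S)-px_j\|_2^2$, with mean $\Omega(\beta K^2/n)$.

For the term $\beta$, let $\gamma=1/(4\sqrt n)$. Let $\D_\pm$ put mass $(1\pm\gamma)/2$ on $(re_1,0)$ and the rest on $(-re_1,0)$. Their KL divergence is at most $3\gamma^2$, so by Pinsker's inequality their $2n$-fold products are within total variation $1/2$. Their minimizers are $\pm\gamma re_1$. Under one of them, the output is at distance at least $\gamma r$ from the minimizer with probability at least $1/4$. This gives excess risk $\Omega(\lambda\gamma^2r^2)=\Omega(\beta)$. The larger of the two lower bounds is at least half their sum.

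For the last claim take $W=[0,1]$, viewed as a segment in $\R^d$, and $\Z=\{0,1\}$, with $\ell(w,0)=-\alpha w$ and $\ell(w,1)=12n\alpha w$. The constant algorithm $A=0$ is $0$-stable and $\alpha$-accurate. Let $\mu$ be the mean output of $M$ on the all-zero dataset. If $\mu\le1/2$, the excess risk on that dataset, or on the point mass at $0$, is at least $\alpha/2$. Suppose $\mu>1/2$. On a dataset with a single $1$, the empirical risk has slope at least $11\alpha$ and the mean output is at least $\mu/e$, so the excess risk exceeds $\alpha$. If $\D$ puts mass $1/(4n)$ on $1$, the population risk has slope at least $2\alpha$, and $2n$ samples are all zero with probability at least $1/2$. The excess risk is then at least $\alpha\mu>\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $m=\lfloor1/(2(\eps+\delta))\rfloor\ge1/(4(\eps+\delta))$. Take $W=[0,1]^d$, $\Z=\{0,1\}^d$ and $\ell(w,z)=m\beta\|w-z\|_1$. Split the first $dm$ positions into $d$ blocks of size $m$. Let the $i$th coordinate of $w_S$ be the mean of the $i$th coordinates in block $i$. This algorithm is $\beta$-stable.

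For $x\in\{0,1\}^d$, let $S_x$ have $m$ copies of $x_ie_i$ in block $i$ and zeros elsewhere, so that $w_{S_x}=x$. On neighbours, the laws of $M$ are within total variation $1-e^{-\eps}+\delta\le\eps+\delta$. If $x$ and $x'$ differ only in coordinate $i$, the laws of $M(S_x)$ and $M(S_{x'})$ are therefore within $1/2$, and
\[
\E|M(S_x)_i-x_i|+\E|M(S_{x'})_i-x'_i|\ge1/2.
\]
Averaging over $x$ and summing over $i$ shows that $\E\|M(S_x)-x\|_1\ge d/4$ for some $x$. At $z=x$ the added loss is at least $m\beta d/4\ge\beta d/(16(\eps+\delta))$.
\end{proof}

\end{document}
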